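# Limits of pruning and of on-line memory for exact change-point detection in binary signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Rigaill's pruned dynamic programming (DP) algorithm finds the optimal segmentations of $n$ observations in $1,\dots,K$ segments in $O(Kn^2)$ time, and it can read the data on-line. We study how far its time and memory can be reduced on binary signals. Let $11\le K\le n$ and $\Lambda=n^{12/(K-10)}(\log n)^{10}$. For the quadratic loss we construct binary signals on which the pruned DP takes $\Omega(Kn^2/\Lambda^2)$ time. The same construction shows that every algorithm returning these segmentations in $q$ passes, even a randomized one, needs $\Omega(n/(q\Lambda))$ bits of memory. Conversely, for fixed $K$, bounded integer data and a class of convex losses including the quadratic and Poisson losses, we prove that the pruned DP never keeps more than $O(n^{1-1/(22K^3)})$ candidates. Exact least-squares segmentation of a binary stream is therefore possible with polynomially sublinear memory for every fixed $K$. The best possible saving in the exponent lies between the orders $K^{-3}$ and $K^{-1}$.

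## 1 Introduction

Cutting a signal into $K$ contiguous segments of least total loss is a standard way to locate changes in its level. The classical DP does this in $O(Kn^2)$ time. The pruned DP of Rigaill [9] views the cost of each possible last change-point as a function of the last level, and discards the change-points that are never best. He proves an $O(Kn^2)$ bound for convex losses, reports much shorter run-times in practice, and suggests an on-line use. The time per observation and the on-line memory both depend on the number of surviving candidates.

Earlier bounds on this number mostly concern random data or a single change. Logarithmic bounds in expectation are known for a special loss [10] and for the detection of one change [11]. The pruning rules of [11], [12] and [14] rest on the fact that an optimal change-point lies on a convex hull of cumulative sums. For binary data such a hull has $O(n^{2/3})$ vertices, by Jarník's argument [6] (see also [2]). This bounds the list for two segments. With more segments the relevant hull depends on the previous change-point, and the bound no longer follows.

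As for memory, $O(n)$ words suffice off-line [4], and approximate segmentations can be computed in one pass with little space [5]. A polynomial space lower bound is known for a different, support-aware error [3].

We prove three results, with $\Lambda$ as in the abstract.

- **Time.** For the quadratic loss and $11\le K\le n$, the pruned DP can take $\Omega(Kn^2/\Lambda^2)$ time on binary data (Theorem 5.1). For $K\ge\log n$, the bound of [9] is thus tight up to logarithms in both $K$ and $n$. The example $Y_i=i$ of [9] gives tightness for fixed $K$, but we show that it costs only $O(n^2\log K)$.
- **Memory.** In the same setting, no algorithm that finds the optimal segmentations in up to $K$ segments in $q$ passes can use $o(n/(q\Lambda))$ bits (Theorem 6.1). This bound is unconditional.
- **A converse.** For fixed $K$, bounded integer data and convex losses of exponential-family form, the pruned DP keeps $O(n^{1-1/(22K^3)})$ candidates on every input (Theorem 5.2). The lower bounds must therefore lose a power of $n$ when $K$ is fixed.

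To our knowledge, no sublinear worst-case bound on the number of candidates was known for $K\ge3$, and no nearly linear memory lower bound was known for binary signals.

Section 2 fixes notation and explains the idea. Section 3 builds binary words with a finely adjustable cost, and Section 4 assembles them into an example. Section 5 treats the worst case of the pruned DP, and Section 6 treats arbitrary on-line algorithms. Two longer proofs are in the appendix.

## 2 From pruning to memory

Logarithms are in base 2. A change-point $\tau$ lies between observations $\tau$ and $\tau+1$. The loss $\gamma(y,\mu)$ is convex in $\mu$, which ranges over an interval $D$. The cost of a segment is the infimum over $\mu$ of its summed losses. As in [9], $C_{k,t}$ is the least cost of $Y_1,\dots,Y_t$ in $k$ segments, and

$$h_{k,t,\tau}(\mu)=C_{k-1,\tau}+\sum_{i=\tau+1}^{t}\gamma(Y_i,\mu),\qquad k-1\le\tau<t.$$

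The pruned DP resolves ties in favour of the older change-point. Accordingly, $\tau$ is a *candidate* at $(k,t)$ if it is the smallest minimizer of $h_{k,t,\cdot}(\mu)$ for some $\mu\in D$. We call such a $\mu$ a *witness*, and we write $N_{k,t}$ for the number of candidates.

The algorithm stores at most $2N_{k,t}-1$ intervals [9, Theorem A.3]. If minima and roots take constant time, as assumed in [9], its run-time is of order $\sum_{k\le K}\sum_t N_{k,t}$.

For the lower bounds we use the quadratic loss and the symbols $\pm1$. Passing to the symbols $0,1$ only divides all costs by 4. A segment of length $\ell$ and sum $s$ costs $\ell-s^2/\ell$, and we call $s^2/\ell$ its *gain*.

Each gain has a small denominator, but a sum of gains with coprime denominators can be adjusted very finely. We use this to build many short words whose total gains are almost equal, and we place them on both sides of one unbalanced symbol. An optimal segmentation must pick one word on each side. We adjust the gains so that it prefers two words at the same distance from the centre. An on-line algorithm must then remember which words it saw on the left.

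## 3 Construction

Let $r\ge2$ be even, and put

$$j=r+2,\qquad p=\max\big(1000j^3,\ 2\lceil n^{3/r}\rceil\big),\qquad P=100j^3p^2,\qquad L=22jP.$$

For $m>1$ there are more than $m/(3\ln 2m)$ primes in $(m,2m]$ (see [13]). We can therefore fix distinct primes $p_1,\dots,p_r$ in $(p/2,p]$. Their product $Q$ is at least $n^3$.

A *positive run* is either a word of $+1$'s, or a repetition of a word of odd length greater than 100 whose only $-1$ is at its centre. A *negative run* is the opposite of a positive run.

**Proposition 3.1** *For every $b\in(4/Q)\mathbb Z$ with $|b|\le1$ there is a word $G(b)$, made of $j$ runs of alternating signs starting with a positive one, with the following properties.*

- **Balance.** *Its sum is $0$, and its length is even and at most $2jP$.*
- **Range.** *Its prefix sums lie in $[-jp^2,\,P+jp^2]$.*
- **Gain.** *The gains of its runs add up to $jP+b$.*

**Proof** By the Chinese remainder theorem, choose integers $u_1,\dots,u_r$ with

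$$\sum_{h=1}^r \frac{u_h}{p_h}-\frac b4\in\mathbb Z,\qquad P\le u_hp_h<P+p_h^2 .$$

Then $u_h\le 2P/p+p\le p^2/4$. For $h\le r$, let run $h$ consist of $u_h$ copies of the word of length $p_h$. Its length, absolute sum and gain are

$$u_hp_h,\qquad u_h(p_h-2),\qquad u_h(p_h-4)+4u_h/p_h .$$

All three are within $p^2$ of $P$.

Let $s$ and $g$ be the total sum and total gain of these $r$ runs. Since $r$ is even, $|s|\le rp^2$. Also $|g-rP|\le rp^2$. The number $jP+b-g$ is an integer, and both it and $s$ have the parity of $\sum_h u_hp_h$. Hence

$$x=(jP+b-g-s)/2\qquad\text{and}\qquad y=x+s$$

are integers within $rp^2+1$ of $P$. End the word with $x$ symbols $+1$ and then $y$ symbols $-1$.

The total sum is $s+x-y=0$, so the length is even, and each run is shorter than $2P$. The total gain is $g+x+y=jP+b$. At the end of a run the prefix sum is within $jp^2$ of $0$ or of $P$. Inside a run it stays between its two end values. ∎

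We call $G(b)$ a *gadget*. The $j+1$ positions delimiting its runs are its *boundaries*.

## 4 An example

Put $N=\lfloor n/(46L)\rfloor$ and $W=NL$, and assume $N\ge1$. Define

$$F(x)=\frac1{2W+1+xL},\qquad \kappa=\frac1{10W}.$$

For $0\le i<N$, let $b_i$ be a multiple of $4/Q$ nearest to $\kappa-F(2i)/2$. The rounding error is at most $2/n^3$. Since $F(2i)\ge1/(4W)$, we have $-1<b_i<0$.

A *background* is a repetition of the pair $(+1,-1)$. A *slot* is a word of length $L$. An empty slot is a background. A filled *left slot* is a background followed by a gadget, and a filled *right slot* is a gadget followed by a background.

For $A,A'\subseteq\{0,\dots,N-1\}$, the signal $Y(A,A')$ consists of six consecutive parts:

1. $N$ left slots, each filled with $G(0)$. We call these gadgets *spares*.
2. A background of length $20W$.
3. Left slots numbered $N-1,\dots,0$. Slot $i$ holds $G(b_i)$ if $i\in A$ and is empty otherwise.
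4. A background of length $W$, a single *central* symbol $+1$, and a background of length $W$.
5. Right slots numbered $0,\dots,N-1$. Slot $i$ holds $G(b_i)$ if $i\in A'$ and is empty otherwise.
6. A background of length $20W$.

Its length is $45W+1\le n$. We call the gadgets of parts 3 and 5 the *left* and *right* gadgets.

Let $\beta=jP/(j+1)$. The *score* of a segmentation is its total gain minus $\beta$ times its number of change-points. A *maximizer* is a segmentation of largest score, over all numbers of segments.

**Lemma 4.1** *The change-points of a maximizer are exactly the boundaries of some set of gadgets.*

The proof is in Appendix A.1. We say that these gadgets are *selected*.

**Proposition 4.2**

*(a) If $A\cap A'=\emptyset$, every segmentation has score at most $2\kappa-96/n^3$.*

*(b) Otherwise the largest score is at least $2\kappa-4/n^3$. Every maximizer selects exactly one left gadget and one right gadget, and they have the same number. Changing its set of selected spares arbitrarily gives another maximizer.*

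**Proof** By Lemma 4.1 it suffices to compare selections of gadgets. A selected $G(b)$ contributes $jP+b-(j+1)\beta=b$ to the score. Every segment outside the selected gadgets has sum $0$, except the one containing the central symbol, which has sum $1$. If this central segment has length $z$, the score is

$$\frac1z+\sum_{G(b)\text{ selected}}b .$$

If no left gadget or no right gadget is selected, then $z\ge20W$. The score is then at most $\kappa/2\le2\kappa-96/n^3$.

Otherwise, let $i$ and $i'$ be the numbers of the innermost selected left and right gadgets. Then $z=2W+1+(i+i')L$, and the spares have no effect on the score. The score is at most $b_i+b_{i'}+F(i+i')$, with equality if and only if no other left or right gadget is selected. With $d=|i-i'|L$, this quantity is within $4/n^3$ of

$$2\kappa+\frac1z-\frac12\Big(\frac1{z-d}+\frac1{z+d}\Big)=2\kappa-\frac{d^2}{z(z^2-d^2)} .$$

The last fraction is $0$ if $i=i'$, and at least $L^2/n^3\ge100/n^3$ otherwise. Both claims follow. ∎

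**Choice of $r$.** Given $11\le K\le n$, let $r$ be the largest even integer with $2r+7\le K$ and $r\le\log n$. Either $r\ge(K-10)/2$, or $r>\log n-2$, in which case $n^{6/r}=O(1)$. In both cases

$$L=2200j^4p^2=O\big(j^{10}+j^4n^{6/r}\big)=O(\Lambda).\tag{1}$$

If $N=0$, then $n/\Lambda$ is bounded and the lower bounds below are trivial. Otherwise $N=\Omega(n/\Lambda)$.

## 5 Worst case complexity

### 5.1 Lower bound

**Theorem 5.1** *Let $11\le K\le n$ and $\Lambda=n^{12/(K-10)}(\log n)^{10}$. There is a binary signal of length at most $n$ such that, for the quadratic loss,*

$$\max_{k\le K,\;t}N_{k,t}=\Omega(n/\Lambda)\qquad\text{and}\qquad\sum_{k\le K}\sum_tN_{k,t}=\Omega(Kn^2/\Lambda^2).$$

*The implied constants are absolute.*

**Proof** Take $A=\{0,\dots,N-1\}$. Let $t$ be one of the first $2W$ positions of part 4, and let $k=(m+1)(j+1)+1$ with $0\le m\le N$. Let $\tau^{(i)}$ be the last boundary of left gadget $i$. We claim that every $\tau^{(i)}$ is a candidate at $(k,t)$.

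The first $t$ observations do not depend on $A'$, so we may check this with $A'=\{i\}$. By Proposition 4.2, the last change-point before $t$ is $\tau^{(i)}$ in every maximizer, and some maximizer selects exactly $m$ spares. The $k$-th segment of that maximizer is the central one. Let $\mu$ be its mean.

Suppose that $h_{k,t,\tau}(\mu)\le h_{k,t,\tau^{(i)}}(\mu)$ for some $\tau\ne\tau^{(i)}$. Replace the first $k-1$ segments by an optimal segmentation of $Y_1,\dots,Y_\tau$ in $k-1$ segments, and start the central segment at $\tau+1$. The number of segments is unchanged and the cost does not increase. We obtain a maximizer whose last change-point before $t$ is $\tau$, a contradiction. Hence $N_{k,t}\ge N$.

The number of admissible values $k\le K$ is

$$\min\big(N+1,\ \lfloor (K-1)/(j+1)\rfloor\big)\ge K/(46L),$$

because $2j+3\le K\le n$. The double sum is thus at least $\frac K{46L}\cdot2W\cdot N=KN^2/23$. We conclude by (1). ∎

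**The signal $Y_i=i$.** This signal does not give the factor $K$. Let $\tau$ be a candidate at $(k,t)$ with $k\ge3$ and witness $\mu$, and put $a=\lfloor(t-\tau)/3\rfloor$. Among the first $k-1$ segments of the corresponding segmentation, two adjacent ones have total length at most $2n/(k-2)$. Merging them costs at most $(2n/(k-2))^3/12$.

If $a\ge1$, the first $a$ points and the first $2a$ points of the last segment have means $a/2$ apart. Giving one of these two prefixes its own level therefore saves at least $a^3/16$. By optimality this saving is at most the cost of the merge, so $t-\tau=O(n/k)$. Hence $N_{k,t}=O(n/k)$, and the total time is $O(n^2\log K)$.

### 5.2 Upper bound

**Theorem 5.2** *Let $Y_1,\dots,Y_n\in\{0,\dots,M\}$, with $M\ge1$. Suppose that*

$$\gamma(y,\mu)=\alpha(\mu)+y\,\eta(\mu)+\psi(y),$$

*and that $\gamma(y,\cdot)$ is finite, convex and bounded below on $D$ for each $y\in\{0,\dots,M\}$. Then, for $2\le k\le t\le n$,*

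$$N_{k,t}\le200\sqrt M\,(1+\log n)^k\,n^{1-1/(21k^3)} .$$

The proof is in Appendix A.2. The assumption covers the quadratic and Poisson losses. For $M=1$ it covers every finite convex loss that is bounded below.

For fixed $K$ and $M$, the pruned DP therefore keeps $O(n^{1-1/(22K^3)})$ candidates and runs in $O(n^{2-1/(22K^3)})$ time. No assumption is made on the shape of the signal or on the noise.

## 6 On-line complexity

A $q$-pass algorithm reads the signal $q$ times from left to right and answers at the end. It may be randomized, with success probability at least $2/3$ on each input. Its time is not restricted.

We use the following theorem of [7] and [8]. If two players hold subsets of an $N$-element set, every randomized protocol that decides with probability at least $2/3$ whether the subsets intersect exchanges $\Omega(N)$ bits. Its use for memory bounds goes back to [1].

**Theorem 6.1** *Let $11\le K\le n$. There is a $k\le K$, depending only on $n$ and $K$, with the following property. Any $q$-pass algorithm that, for every binary signal of length at most $n$, returns an optimal segmentation in $k$ segments for the quadratic loss uses $\Omega(n/(q\Lambda))$ bits of memory. The same holds if it returns only the optimal cost, to within $n^{-3}$.*

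**Proof** Take $k=2j+3=2r+7$. One player holds $A$ and generates parts 1 to 4 of $Y(A,A')$. The other holds $A'$ and generates parts 5 and 6. By exchanging memory states, they simulate an algorithm with $S$ bits of memory using at most $2qS$ bits of communication.

A selection of two gadgets has exactly $k$ segments. So if $A\cap A'\ne\emptyset$, some maximizer has $k$ segments, and every optimal segmentation in $k$ segments is a maximizer. By Proposition 4.2, the best score with $k$ segments is then at least $2\kappa-4/n^3$. If the sets are disjoint, it is at most $2\kappa-96/n^3$. This score equals $45W+1-(k-1)\beta$ minus the optimal cost, so the approximate cost decides whether the sets intersect.

If the algorithm returns a segmentation, the second player finds the right slot $i$, if any, that contains its last change-point. The players check with $O(\log N)$ further bits whether $i\in A\cap A'$. By Proposition 4.2(b), this check succeeds exactly when the sets intersect.

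In both cases $qS=\Omega(N)=\Omega(n/\Lambda)$. ∎

Conversely, the pruned DP for the quadratic loss can advance all $k\le K$ together in one pass. With each candidate we store its earlier change-points and its quadratic cost function. On binary data the coefficients are rationals of $O(K\log n)$ bits. Interval endpoints are roots of differences of such quadratics, so they can be stored and compared exactly. Theorems 5.2 and 6.1 thus give the following.

**Corollary 6.2** *Fix $K\ge11$ and $q\ge1$. The least number of bits with which a $q$-pass algorithm finds the least-squares segmentations in $1,\dots,K$ segments of every binary signal of length at most $n$ is*

$$\Omega\big(n^{1-12/(K-10)}/(\log n)^{10}\big)\qquad\text{and}\qquad O\big(n^{1-1/(22K^3)}\big).$$

*The pruned DP achieves the upper bound deterministically in one pass.*

We have not determined the exact order of the saving between $K^{-3}$ and $K^{-1}$. The constants in Section 3 are large, so the example is asymptotic and does not conflict with the run-times reported in [9].

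## A Lemmas and proofs

### A.1 Change-points of a maximizer

We prove Lemma 4.1. Put $B=P+3jp^2$, so that $B\le1.01P$. By Proposition 3.1, every segment of $Y(A,A')$ has absolute sum at most $B$. Its gain is therefore at most $B$ times its absolute mean.

A *gap* is a maximal stretch of observations outside the gadgets. Every gap has length at least $20jP\ge80P$.

**Lemma A.1** *Every change-point of a maximizer is a boundary.*

**Proof** Let $\tau$ be a change-point. Let the two adjacent segments have lengths $\ell,\ell'$ and means $\nu,\nu'$. Deleting $\tau$ cannot raise the score, so the gain lost by merging satisfies

$$\frac{\ell\ell'}{\ell+\ell'}(\nu-\nu')^2\ge\beta\ge0.8P.\tag{2}$$

The left side is at most $4\min(\ell,\ell')$. It is also at most the sum of the two gains. Hence

$$\ell,\ell'\ge P/5,\qquad|\nu|+|\nu'|\ge0.79.\tag{3}$$

Put $\theta=(\nu+\nu')/2$. Since $\nu\ne\nu'$, we have $|\theta|<1$. Move $\tau$ to the left by $a\le20$ positions, keeping both levels fixed. The cost changes by $2(\nu'-\nu)\sum(\theta-Y_i)$, summed over the moved observations, and this change must be nonnegative. A move to the right gives the opposite inequality. Therefore:

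$(*)$ For $1\le a\le20$, $\theta$ lies between the mean of the $a$ observations just before the change-point and the mean of the $a$ observations just after it.

*Suppose that $\tau$ is inside a run*, say a positive one. By $(*)$ with $a=1$, one of $Y_\tau,Y_{\tau+1}$ is $-1$. It is the centre of a word of length greater than 100 with no other $-1$. So $(*)$ with $a=20$ gives $\theta\ge0.9$. Then $\nu,\nu'\in[0.8,1]$ and $\ell\le B/0.8$. The left side of (2) is at most $0.04\,\ell\le0.05B$, a contradiction.

*Suppose that $\tau$ is inside a gap.* Call a side of $\tau$ *calm* if the gap extends at least $10P$ observations on that side. At least one side is calm. The adjacent segment on a calm side has absolute mean at most $0.11$. Indeed, either its length is at least $10P$, or it lies in the gap, where its absolute sum is at most 2 and its length is at least $P/5$.

By (3), the other side is not calm. So $\tau$ is within $10P$ of an end of the gap, and hence far from the central symbol. Gadgets start with $+1$ and end with $-1$, so the alternation of signs continues one symbol into any adjacent gadget. Thus $Y_{\tau-1}+Y_\tau=Y_{\tau+1}+Y_{\tau+2}=0$. By $(*)$ with $a=2$, we get $\theta=0$. Then $|\nu|=|\nu'|\le0.11$, contradicting (3). ∎

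**Proof of Lemma 4.1** Suppose that a maximizer uses $m$ boundaries of some gadget, with $1\le m\le j$. The $m-1$ segments between them have gain at most $B$ each. By Lemma A.1, each of the two outer segments contains a whole gap, so its gain is at most $B^2/(20jP)\le0.06P/j$.

Delete these $m$ change-points. The score rises by at least

$$m\beta-(m-1)B-\frac{0.12P}j\ \ge\ \frac P{j+1}-3j^2p^2-\frac{0.12P}j\ =\ \frac P{j+1}-\frac{0.15P}j\ >\ 0 .$$

This is a contradiction. ∎

### A.2 Counting candidates

We prove Theorem 5.2. The term $\psi$ adds the same constant to all segmentations, so we take $\psi=0$. The *type* of a segment is the pair $x=(\ell,s)$ of its length and sum. Its cost

$$\varphi(x)=\inf_{\mu\in D}\big(\ell\alpha(\mu)+s\eta(\mu)\big)$$

is concave on the cone $0\le s\le M\ell$. For a segmentation $0=\tau_0<\dots<\tau_k=t$ with types $x_i=(\ell_i,s_i)$, put

$$J_\mu=\sum_{i<k}\varphi(x_i)+\ell_k\alpha(\mu)+s_k\eta(\mu).$$

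For each candidate $\tau$, fix a witness $\mu$. Among the minimizers of $J_\mu$ with $\tau_{k-1}=\tau$, fix one for which $\sum_i\tau_i$ is least. It has the following property:

$(**)$ Moving a block of consecutive change-points to the left never gives another minimizer of $J_\mu$.

Group these segmentations by the values $w_i=\lfloor\log\ell_i\rfloor$, $1\le i\le k$. There are at most $(1+\log n)^k$ groups. From now on we fix one group and call its segmentations *members*. Within the group, $x_i$ takes at most $2M4^{w_i}$ values. Define

$$z_i=\log(2M4^{w_i}),\qquad Z(e,f)=\sum_{e<i<f}z_i .$$

The first lemma applies the hull argument recalled in Section 1 to a whole block of change-points, and then uses Jarník's count.

**Lemma A.2** *For $1\le e<f\le k$, the change-point $\tau_{f-1}$ takes at most $14\sqrt M\,n\,2^{Z(e,f)-\min(z_e,z_f)/6}$ values in the group.*

**Proof** Let $d=2^{\min(w_e,w_f)}$. Cover the positions by at most $2n/d$ windows of $d$ consecutive positions. Fix a window and the inner types $x_{e+1},\dots,x_{f-1}$. Let $E$ be the set of points $(\tau_e,\,Y_1+\dots+Y_{\tau_e})$ given by the members that have these inner types and have $\tau_e$ in this window.

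Take such a member, with point $\xi$, and let $\xi+v$ be another point of $E$. Translate the block $\tau_e,\dots,\tau_{f-1}$ by the first coordinate of $v$. The shift is less than $d$ in absolute value, so the result is a segmentation. Its inner types are unchanged, while $x_e$ and $x_f$ become $x_e+v$ and $x_f-v$. Thus $J_\mu$ is a concave function of $v$.

If $\xi$ were a convex combination of other points of $E$, every translation with positive weight would also minimize $J_\mu$. One of them goes to the left, contradicting $(**)$. So all points of $E$ are vertices of its convex hull.

On the upper or the lower chain of this hull, the edges are distinct integer vectors $(a,b)$ with $a\ge1$, $0\le b\le Ma$ and $\sum a<d$. Put $\rho=(d/M)^{1/3}$. At most $2M\rho^2$ of these edges have $a\le\rho$, and at most $d/\rho$ have $a>\rho$. Hence $|E|\le6M^{1/3}d^{2/3}$.

The position $\tau_e$ and the inner types determine $\tau_{f-1}$. It therefore takes at most $12M^{1/3}\,n\,d^{-1/3}\,2^{Z(e,f)}$ values. Finally, $d^{-1/3}=(2M)^{1/6}2^{-\min(z_e,z_f)/6}$. ∎

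The next lemma uses the fact that $\mu$ is one-dimensional. Given $1\le f<k$, call $\sigma=\tau_{f-1}$ the *anchor* of a member and $X=(x_f,\dots,x_{k-1})$ its *tail*. Together they determine the member.

**Lemma A.3** *If the group has at most $R$ anchors and at most $U$ tails, then it has at most $2R+172U^3$ members.*

**Proof** The first $f-1$ segments of a member are optimal for $Y_1,\dots,Y_\sigma$. Its cost, as a function of $\mu$, is therefore $u_\sigma+v_X$, where $C_{0,0}=0$ and

$$u_\sigma(\mu)=C_{f-1,\sigma}+\sum_{i=\sigma+1}^t\gamma(Y_i,\mu),\qquad v_X(\mu)=\sum_{i=f}^{k-1}\big(\varphi(x_i)-\ell_i\alpha(\mu)-s_i\eta(\mu)\big).$$

For each anchor, split its members into disjoint triples, leaving at most two members over. The tails in a triple have different total lengths, since different members have different last change-points. If $X$ is shorter than $X'$, then $v_X-v_{X'}$ is a constant plus a sum of losses. It is thus convex, and $\{v_X\le v_{X'}\}$ is an interval.

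These three intervals cut $D$ into at most seven disjoint intervals, called *cells*, on which all three comparisons are constant. The cells depend only on the three tails. On each cell, the shortest tail minimizing $v_X$ is constant. At the witness of a member, that tail is the member's own. So the three witnesses lie in three different cells.

Label the triple by its three tails, each paired with the cell of its witness. There are at most $7^3U^3/6$ labels. Suppose that two triples have the same label. Their anchors are then different, say $\sigma<\sigma'$. The set $I=\{u_\sigma\le u_{\sigma'}\}$ is an interval, again by convexity.

For each of the three tails $X$, the witness of $(\sigma,X)$ lies in $I$. The witness of $(\sigma',X)$ lies outside $I$, because ties favour the earlier last change-point. So three disjoint intervals each meet both $I$ and its complement. This is impossible, since the indicator of an interval changes value at most twice.

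There is thus at most one triple per label, and the bound follows. ∎

**Lemma A.4** *Let $\lambda>0$ and $V(a,b)=\lambda+Z(a,b)$. Suppose that $\min(z_a,z_b)\le6V(a,b)$ for all $f\le a<b\le k$. Then the sum of $z_f,\dots,z_k$, with one largest term omitted, is at most $7\lambda(k-f)^3$.*

**Proof** We first show that

$$V(a,b)\le\lambda(b-a)^3\quad\text{whenever } z_i\le\min(z_a,z_b)\text{ for all }a<i<b.\tag{4}$$

This is clear if $b=a+1$. Otherwise, let $c$ maximize $z_i$ over $a<i<b$, and put $u=c-a$ and $v=b-c$. By induction, (4) holds for $(a,c)$ and $(c,b)$. The hypothesis of the lemma, applied to both pairs, gives $z_c\le6\lambda\min(u,v)^3$. Hence

$$V(a,b)\le\lambda\big(u^3+v^3+6\min(u,v)^3\big)\le\lambda(u+v)^3 .$$

Now let $b$ be the index of the omitted term. If $b>f$, let $a$ maximize $z_i$ over $f\le i<b$. By the hypothesis and (4),

$$z_a+Z(a,b)\le7V(a,b)\le7\lambda(b-a)^3 .$$

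Repeat with $a$ in place of $b$ until $f$ is reached. A sum of cubes of positive numbers is at most the cube of their sum, so the terms to the left of the omitted one add up to at most $7\lambda(b-f)^3$. By symmetry, those to the right add up to at most $7\lambda(k-b)^3$. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 5.2** Put

$$\lambda=\frac{\log n}{21k^3},\qquad T=n2^{-\lambda}=n^{1-1/(21k^3)},\qquad U=2^{7\lambda(k-1)^3}.$$

Then $U^3=n^{(1-1/k)^3}\le T$.

Call a pair $e<f$ *sparse* if $\min(z_e,z_f)>6(\lambda+Z(e,f))$. Let $f$ be the largest right index of a sparse pair, and let $f=1$ if there is no such pair. By Lemma A.2, or because $\tau_0=0$, the change-point $\tau_{f-1}$ takes at most $R=14\sqrt M\,T$ values. If $f=k$, the group has at most $R$ members.

If $f<k$, no sparse pair lies within $[f,k]$, so Lemma A.4 applies. There are two cases.

- If $z_k$ is not a largest term among $z_f,\dots,z_k$, then $2^{z_k}\le U$. A member is determined by $\ell_k$, so there are at most $U$ members.
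- If $z_k$ is a largest term, there are at most $2^{z_f+\dots+z_{k-1}}\le U$ tails. By Lemma A.3 there are at most $2R+172U^3$ members.

In every case the group has at most $200\sqrt M\,T$ members. Summing over the groups proves the theorem. ∎
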